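# The optimal number of tones for multifrequency chirp waveforms in compressed radar sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multifrequency chirp radar modulates one narrowband chirp by $L$ random tones and resolves $N$ range bins from $M\ll N$ uniform samples of the dechirped echo. The number of tones sets the cost of the transmitter. The recovery theorem of Sugavanam and Ertin takes $L$ proportional to $N$, while their simulations succeed with 25 tones. We show that the required number is governed by the *crowding* $s$ of the scene, the largest number of targets in one resolution cell of the unmodulated chirp. With $O(s\log N)$ tones and $O(K\log N)$ samples, $\ell_1$ minimization recovers any fixed scene of $K$ targets exactly and stably, with high probability. The amplitudes are arbitrary. The targets may lie anywhere on the grid, or off the grid if they are a constant number of bins apart. Both counts are of optimal order when $N/(Ms)$ is at least a fixed power of $N$. In contrast, every $L$-tone waveform has restricted isometry constant $\delta_{2L}\ge 1-\pi^2M^2/N^2$. The recovery theorem also covers MIMO radar with a single chirp per transmitter.

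**Index terms.** Compressive sensing, linear frequency modulated waveform, super-resolution, structured random matrix, MIMO radar.

## I. Introduction

Stretch processing turns the echo of a chirp into a sum of sinusoids, one for each target. With $M$ uniform samples, a single chirp divides the range swath into $M$ resolution cells, which we call *coarse cells*. The sensor of [1], [2] keeps this receiver and transmits $L$ copies of the chirp at random center frequencies spread over a wider band. Each target then produces $L$ aliased sinusoids, and their phases carry its position inside its coarse cell.

This design is cheaper than a noise radar only if $L$ is small. Sugavanam and Ertin [1] proved support recovery for random on-grid scenes when $L$ is a fixed fraction of the number $N$ of fine range bins. In simulations they observed nearly Gaussian performance with 25 tones. They also proposed, as future work, a MIMO system in which each transmitter sends just one chirp.

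We determine how many tones are needed. Let a scene have $K$ targets, at most $s$ of them in any coarse cell.

1. The conditions $M\gtrsim K\log N$ and $L\gtrsim s\log N$ suffice for exact and stable recovery of any fixed scene, on the grid or separated off it (Theorem 1). The same theorem covers the MIMO system.
2. For every distribution of the waveform, such a guarantee requires $M\gtrsim K\log(cN/K)$ and $L\gtrsim s\log(cN/(Ms))$. A related bound holds for all estimators (Theorem 2).
3. The scene must be fixed before the waveform is drawn. Every waveform nearly confuses two scenes that have at most $L$ targets each and $s=1$ (Theorem 3).

The difficulty is the shortage of randomness. All $M$ samples depend on the same $L$ tones, and $L$ may be exponentially smaller than $K$. We construct a dual certificate that ignores overloaded beat frequencies, and we bound its moments by exposing the tones one connected group at a time.

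### Notation and Preliminaries

We write $e(u)=\exp(2\pi\mathrm i u)$ and $\mathbb T=\mathbb R/\mathbb Z$. For $u\in\mathbb T$, $|u|$ is the distance to the nearest integer. The total variation norm of a complex measure $z$ is $\|z\|_1$, which is the $\ell_1$ norm for measures on a grid. The restricted isometry constant $\delta_K$ of a matrix $\mathbf A$ is the least $\delta$ such that $\big|\|\mathbf Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $K$-sparse $x$. The letters $C,c$ denote positive universal constants that may change from line to line.

### A. Relation to other works

**Table I.** Sufficient conditions for recovery, up to constants.

| Scheme | Random elements | Scenes | Samples | Reference |
|---|---|---|---|---|
| Multifrequency chirp | $N$ | On grid, random support and phases | $K\log^2N$ | [1] |
| Multifrequency chirp | $N$ | On grid, all at once | $K^2\log N$ | [1] |
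| Random convolution | $N$ | On grid, all at once | $K\log^2K\log^2N$ | [4] |
| Nonuniform sampling | One per sample | Off grid, random phases | $K\log K\log N+\log^2N$ | [5] |
| Multifrequency chirp | $s\log N$ | On or off grid, any fixed scene | $K\log N$ | This paper |

The off-grid entries assume separated targets. The closest works are [1] and its sequel [3], which treats MIMO radar with a sufficiently large number of modulating tones. Off-grid radar guarantees with a fully random waveform and random target signs appear in [6]. We know of no published guarantee for the present sensor that covers arbitrary fixed scenes with few tones.

Frequency agile radar [7] also treats coarse cells separately, but it sends its frequencies in separate pulses. This avoids interference between tones and multiplies the number of samples by $L$. Conditions that depend on the arrangement of the support occur in [8], [9]. Our count of targets per beam is the analogue of the balance condition of Dorsch and Rauhut [8].

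Arbitrary signs are usually handled by the golfing scheme [10], [11], which needs independent batches of measurements. We return to the Neumann series and moment method of Candès, Romberg and Tao [12]. The off-grid interpolation follows Candès and Fernandez-Granda [13], and the error measure and noise analysis follow Tang, Bhaskar and Recht [14]. Counting even multigraphs is familiar from sparse embeddings [15], and deleting overloaded vertices is familiar from sparse random graphs [16]. The new estimate is Lemma 2, which combines these two devices when all columns share the same few random shifts.

The lower bound on $M$ is a standard packing argument, as in [17]. The lower bound on $L$ adds a translation argument in the spirit of Landau [18]. Theorem 3 is an analogue of the low-weight codewords of codes built from commuting circulants [19].

Section II describes the model, and Section III states the results. Section IV gives examples, Section V contains the proofs, and Section VI concludes.

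## II. Signal model and problem statement

### A. Multi-frequency chirp model

Let $N=gM$ with $g$ an integer. As in [1], the ratio $p$ of the pulse length to the delay swath is an integer coprime to $M$. A unit target at normalized delay $t\in\mathbb T$ produces the vector $\mathbf A(t)\in\mathbb C^M$ with entries

$$
\mathbf A(t)_k=\frac1{\sqrt{ML}}\sum_{l=1}^L c_l\,e(\omega_l\cdot k)\,e\big(-(n_l+k)\cdot t\big). \tag{1}
$$

Here $n_l$ is the index of the $l$th tone, $c_l$ is its phase, and $\omega_l=pn_l/M\in\mathbb T$ is its aliased frequency. The vectors $\mathbf A(m/N)$ are the columns of the matrix in [1], where $L$ is called $N_c$. We refer to this case as $d=1$ and put $M_1=M$, $N_1=N$ and $g_1=g$.

Formula (1) also describes MIMO radar under the usual narrowband far-field array model. We refer to this case as $d=2$. There are $M_2$ receivers at half-wavelength spacing, and each takes $M_1$ samples. Transmitter $l$ is located at $n_{l,2}$ half wavelengths and sends a single chirp with tone index $n_{l,1}$. The point $t\in\mathbb T^2$ encodes delay and angle, $k=(k_1,k_2)$ indexes time and receiver, and $\omega_l=(pn_{l,1}/M_1,0)$ with $p$ coprime to $M_1$. We put $N_a=g_aM_a$ with integers $g_a$, and $M=M_1M_2$, $N=N_1N_2$.

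Let $I_P=\{-\lfloor P/2\rfloor,\dots,P-1-\lfloor P/2\rfloor\}$. The index $k$ runs over $\prod_a I_{M_a}$. The $n_l$ are independent and uniform on $\prod_a I_{N_a}$. Independently of them, the $c_l$ are independent uniform phases or independent random signs.

Let $r$ denote the collection of residues $n_{l,a}\bmod M_a$. The $\omega_l$ are functions of $r$. They are independent and uniform on a subgroup $\Omega$ of order $M_1$ of the set of frequency bins $\Xi=\prod_a(M_a^{-1}\mathbb Z/\mathbb Z)$.

The indices in [1] start at zero. Centering them multiplies samples and target amplitudes by known phases, and multiplies each $c_l$ by a phase determined by $r$. This is harmless: we use only that, given $r$, the $c_l$ are independent, symmetric, unimodular and independent of the $n_l$. We draw tones with replacement. If $L^2\le N$, they are distinct with probability at least $1/2$, so the guarantees also hold for a uniformly random set of $L$ tones, with twice the failure probability.

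### B. Target model

A scene is a deterministic measure $x=\sum_{j=1}^Kx_j\delta_{t_j}$ with nonzero complex amplitudes and support $S=\{t_1,\dots,t_K\}\subset\mathcal X$. Distances are measured in fine bins by $\|u\|_N=\max_aN_a|u_a|$. We treat two settings.

- **Grid.** $\mathcal X=\prod_a(N_a^{-1}\mathbb Z/\mathbb Z)$, and $S$ is arbitrary.
- **Continuum.** $\mathcal X=\mathbb T^d$, each $N_a\ge\Delta$, and $\|t_i-t_j\|_N\ge\Delta$ for $i\ne j$. Here $\Delta$ is a universal integer.

The coarse cells are the boxes $\prod_a[i_a/M_a,(i_a+1)/M_a)$. The *crowding* $s$ is the largest number of targets in a coarse cell. For $d=2$, a *beam* is the union of the $M_1$ cells with the same angle interval, and $\kappa$ is the largest number of targets in a beam. For $d=1$ we put $\kappa=K$.

### C. Problem statement

Write $\mathbf Az=\int\mathbf A(t)\,dz(t)$. Given $\mathbf y=\mathbf Ax+\mathbf w$, we minimize over measures $z$ on $\mathcal X$ either

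$$
\|z\|_1\quad\text{subject to}\quad\|\mathbf Az-\mathbf y\|_2\le\eta, \tag{2}
$$

or

$$
\tfrac12\|\mathbf Az-\mathbf y\|_2^2+\lambda\|z\|_1. \tag{3}
$$

Let $U_j=\{t\in\mathcal X:\|t-t_j\|_N\le1/3\}$ and $\mu(t)=\min\{1,\min_j\|t-t_j\|_N^2\}$. We measure the misplaced mass and the total error by

$$
R(z)=\int\mu\,d|z|,\qquad
\mathcal E(z)=R(z)+\Big(\sum_j|z(U_j)-x_j|^2\Big)^{1/2}.
$$

Then $\mathcal E(z)=0$ only if $z=x$. On the grid, $\mathcal E(z)=\|z_{S^c}\|_1+\|z_S-x\|_2\ge\|z-x\|_2$.

## III. Recovery guarantees

Fix $\varepsilon\in(0,1/2]$ and put $\ell=\log(N/\varepsilon)$. Our sufficient condition is

$$
M_1\ge C_0\,\kappa\,\ell,\qquad L\ge C_0\,s\,\ell. \tag{4}
$$

We first state three lemmas that produce a dual certificate under (4). They involve a small universal number $\gamma$, with $\Delta=1/\gamma$ an integer at least $8$. The constant $C_0$ is chosen large in terms of $\gamma$. The constants $C,c$ in the lemmas depend on neither $\gamma$ nor $C_0$. Put $\nu=1/(C_0\ell)$, so that $\kappa/M_1\le\nu$ and $s/L\le\nu$.

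Define

$$
\phi(u)=\prod_a(1+M_a|u_a|)^{-2},\qquad
\psi(u)=\prod_a(1+g_a|M_au_a|)^{-2},\qquad
\rho(u)=\sum_j\phi(u-t_j).
$$

Target $j$ and tone $l$ produce the beat frequency $\omega_l-t_j$. The *load* of a bin $\xi\in\Xi$ is a weighted count of the beat frequencies near it. We keep the bins that are not overloaded:

$$
\Lambda(\xi)=\sum_l\rho(\omega_l-\xi),\qquad
\Pi(\xi)=\mathbf 1\{\Lambda(\xi)\le D\},\qquad D=\nu L/\gamma.
$$

This mask is used only in the proofs. The programs (2) and (3) do not know it.

Let $\chi(u)=\prod_a\chi_0(u_a)$, where $\chi_0:\mathbb R\to[0,1]$ is a fixed smooth even function that equals $1$ on $[-1/8,1/8]$ and vanishes outside $(-1/4,1/4)$. Write $\hat k=(k_a/M_a)_a$ and $\hat n=(n_a/N_a)_a$. Set

$$
\mathbf F_{\xi,k}=M^{-1/2}\chi(\hat k)e(-k\cdot\xi),\qquad
\mathbf Q=\mathbf F^*\operatorname{diag}(\Pi)\mathbf F,
$$

so that $0\preceq\mathbf Q\preceq\mathbf I$. Let $\mathbf A_{f,h}(t)$ be the vector (1) with its $(l,k)$ term multiplied by $f(\hat n_l)h(\hat k)$.

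On the grid, the only *admissible* triple of weights is $(f_1,h,f_2)=(1,1,1)$. In the continuum, let $u_1,\dots,u_d$ be the coordinate functions and $u_0=1$. A triple is admissible if

$$
f_1\in\{u_a,u_a\chi\}_{0\le a\le d},\qquad h\in\{u_a\}_{0\le a\le d},\qquad f_2\in\{u_a\chi\}_{0\le a\le d}.
$$

Each admissible triple defines a random kernel and an ideal kernel:

$$
G(t,t')=\mathbf A_{f_1,h}(t)^*\,\mathbf Q\,\mathbf A_{f_2,1}(t'),
$$

$$
G^0(t,t')=\Big(\frac1N\sum_n(f_1f_2)(\hat n)\,e(n\cdot(t-t'))\Big)\Big(\frac1M\sum_k(h\chi^2)(\hat k)\,e(k\cdot(t-t'))\Big). \tag{5}
$$

The *error kernels* are the finitely many kernels of the form $G-G^0$ or $G^0(t,t_j)\mathbf 1\{t\in S\setminus\{t_j\}\}$. A kernel acts on $v\in\mathbb C^K$ by $(Hv)(t)=\sum_jH(t,t_j)v_j$. Restricting the result to $S$ allows kernels to be composed.

On the grid let $\mathcal N=\mathcal X$. In the continuum let $\mathcal N$ be the union of $S$ and the grid with spacings $1/(20N_a)$. In both cases $|\mathcal N|\le CN$.

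**Lemma 1.** *Assume (4). On an event determined by $r$, of probability at least $1-\varepsilon/2$,*

$$
\big|\mathbb E[G(t,t_j)\mid r]-G^0(t,t_j)\big|\le C\gamma\,(\phi\psi)(t-t_j)
$$

*for all admissible triples, all $t\in\mathcal N$ and all $j$.*

**Lemma 2.** *Assume (4). Fix a set $\mathcal V\subset\mathbb C^K$ of at most $2N$ vectors with $\|v\|_\infty\le1$. With probability at least $1-\varepsilon$,*

$$
|(H_1\cdots H_Jv)(t)|\le(C\gamma)^J
$$

*for all $J\ge1$, all error kernels $H_1,\dots,H_J$, all $v\in\mathcal V$ and all $t\in\mathcal N$.*

**Lemma 3.** *On the event of Lemma 2, for each $v\in\mathcal V$ there is $\mathbf b\in\mathbb C^M$ with $\|\mathbf b\|_2\le C\sqrt K$ such that $q(t)=\mathbf A(t)^*\mathbf b$ satisfies, for all $t\in\mathcal X$,*

$$
|q(t)|\le1-c\mu(t),\qquad
\Big|q(t)-\sum_jv_j\mathbf 1_{U_j}(t)\Big|\le C\mu(t). \tag{6}
$$

The main result follows from these lemmas.

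**Theorem 1.** *There are universal constants $\Delta,C_0,C_*,c_*>0$ with the following property. Let $d\in\{1,2\}$, let $x$ be any scene in either setting, and assume (4). With probability at least $1-\varepsilon$ over the waveform, every measure $z$ on $\mathcal X$ satisfies*

$$
c_*\mathcal E(z)\le\|z\|_1-\|x\|_1+C_*\sqrt K\,\|\mathbf A(z-x)\|_2. \tag{7}
$$

*On this event the following statements hold.*

*(a) If $\mathbf y=\mathbf Ax$, then $x$ is the unique solution of (2) with $\eta=0$.*

*(b) If $\mathbf y=\mathbf A(x+x_c)+\mathbf w$, where $x_c$ is any clutter measure on $\mathcal X$ and $\|\mathbf w\|_2\le\eta$, then every solution $\hat x$ of (2) satisfies*

$$\mathcal E(\hat x)\le C\big(\|x_c\|_1+\sqrt K\,\eta\big).$$

*(c) Let $\mathbf y=\mathbf Ax+\mathbf w$ with independent noise $\mathbf w\sim\mathcal{CN}(0,\sigma^2\mathbf I)$. Put $\bar a=\max\{1,\sup_{t\in\mathbb T^d}\|\mathbf A(t)\|_2\}$ and take $\lambda\ge C\bar a\sigma\sqrt\ell$. With probability at least $1-\varepsilon$ over the noise, every solution $\hat x$ of (3) satisfies*

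$$\|\mathbf A(\hat x-x)\|_2\le C\lambda\sqrt K,\qquad\mathcal E(\hat x)\le C\lambda K.$$

For one antenna, (4) reads $M\ge C_0K\log(N/\varepsilon)$ and $L\ge C_0s\log(N/\varepsilon)$. In (c), $\bar a=1$ whenever the $\omega_l$ are distinct.

The next two theorems concern $d=1$ and allow arbitrary tones $n_l$ and arbitrary complex coefficients $c_l$.

**Theorem 2.** *Let $g\ge\Delta$ and $1\le s\le K\le M$. Let $\mathcal S$ be the class of $\Delta$-separated grid scenes with unimodular amplitudes, at most $K$ targets and crowding at most $s$. Draw an $L$-tone waveform from any distribution.*

*(a) Fix $c_0\in(0,1)$. Suppose that each $x\in\mathcal S$ satisfies, with probability at least $1/2$,*

$$
c_0R(z)\le\|z\|_1-\|x\|_1\quad\text{for all grid measures $z$ with }\mathbf Az=\mathbf Ax. \tag{8}
$$

*Then, with $c'>0$ depending only on $c_0$,*

$$
M\ge c'K\log\frac N{2\Delta K},\qquad L\ge c's\log\frac g{2\Delta s}.
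$$

*(b) Suppose that $\|\mathbf A(t)\|_2^2\le\sigma^2\,\mathrm{SNR}$ for all $t$, almost surely. Suppose that some estimator finds the support of each $x\in\mathcal S$ with probability at least $1/2$ under independent noise $\mathcal{CN}(0,\sigma^2\mathbf I)$. Then*

$$
L\log^2\Big(2+\frac{s\,\mathrm{SNR}}L\Big)\ge c\,s\log\frac g{2\Delta s}.
$$

**Theorem 3.** *Take any $L$-tone waveform whose grid matrix is nonzero, and an integer $1\le h\le g/2$. There are grid scenes $x\ne0$ and $x'$, each with at most $L$ targets and at most one per coarse cell, whose supports are at least $h$ bins apart and for which*

$$
\|\mathbf Ax-\mathbf Ax'\|_2\le\frac{\pi h}g\,\|\mathbf Ax\|_2.
$$

*Moreover, the grid matrix satisfies $\delta_{2L}\ge1-\pi^2/g^2$.*

### Discussion

Inequality (7) implies (8). Thus, when $g/s$ is at least a fixed power of $N$ and $\log(1/\varepsilon)=O(\log N)$, both conditions in (4) are necessary for $d=1$, up to constants. In the same regime, Theorem 2(b) shows that every estimator needs order $s\log N$ tones to find the support at $\mathrm{SNR}=O(\log N)$. Outside this regime our logarithmic factors need not match.

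By Theorem 3, for $g\ge5$ the usual condition $\delta_{2K}<\sqrt2-1$ forces $L>K$. So restricted isometry cannot explain recovery with few tones.

The bounds in Theorem 1(c) have the form proved for Nyquist-rate samples in [14]. They control the aggregate error. They do not assert exact support recovery at amplitudes of order $\sigma\sqrt{\log N}$, which [1] obtains for random scenes with many tones. We have not optimized the constants.

## IV. Examples

The following are consequences of the theorems for fixed $\varepsilon$. We report no simulations.

**Fixed undersampling ratio.** Every grid scene has $s\le g$. When $g$ is constant, $O(\log N)$ tones therefore recover any fixed scene with $K\le cM/\log N$.

**Random scenes.** Let the support be a uniformly random $K$-subset of the grid, as in [1], with $K\le cM/\log N$. A union bound gives $\mathbb P(s\ge i)\le M(K/M)^i/i!$. Hence $O(\log^2N)$ tones suffice. If also $K\le M^{1-b}$ for a fixed $b>0$, then $s=O(1)$ with high probability and $O(\log N)$ tones suffice.

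**One extended object.** If all $K$ scatterers lie in one coarse cell, then $s=K$. Order $K\log N$ tones are sufficient, and they are necessary when $g/K$ is at least a fixed power of $N$.

**One chirp per transmitter.** Suppose that $s=O(1)$ and that the targets are spread evenly over the beams, so that $\kappa=O(K/M_2)$. Then $O(\log N)$ transmitters, each sending one constant-envelope chirp, recover up to $cM_1M_2/\log N$ targets in range and angle. This gives a guarantee for the system proposed in the conclusion of [1].

## V. Proofs

Put $V_h(u)=M^{-1}\sum_k(h\chi)(\hat k)e(k\cdot u)$. Lemma 4 gives $|V_h|\le C\phi^2$. Substituting (1) into the definition of $G$ gives $G=L^{-1}\sum_{l,l'}X_{ll'}$, where

$$
X_{ll'}(t,t')=\bar c_lc_{l'}\,f_1(\hat n_l)f_2(\hat n_{l'})\,e(n_l\cdot t-n_{l'}\cdot t')\,\Gamma(\omega_l-t,\omega_{l'}-t'),
$$

$$
\Gamma(u,u')=\sum_{\xi\in\Xi}\Pi(\xi)\,\overline{V_h(u-\xi)}\,V_1(u'-\xi).
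$$

The function $\Gamma$ is determined by $r$. By Lemma 5(i),

$$
|\Gamma(u,u')|\le C\phi(u-u')\sum_\xi\Pi(\xi)\phi(u-\xi)\phi(u'-\xi)\le C\phi(u-u'). \tag{9}
$$

The same bounds hold with $1$ or $1-\Pi$ in place of $\Pi$. Also, $\mathbb E[X_{ll'}\mid r]=0$ for $l\ne l'$.

### Proof of Lemma 1

We first show that few bins are deleted. Fix $\zeta\in\Xi$ and write

$$
\Lambda(\omega_l-\zeta)=\sum_{l'\le l}\rho(\omega_{l'}-\omega_l+\zeta)+\sum_{l'>l}\rho(\omega_{l'}-\omega_l+\zeta).
$$

Given $\omega_1,\dots,\omega_{l-1}$, the first sum has mean at most $C\nu L$ by Lemma 5(ii). It therefore exceeds $D/2$ with conditional probability at most $C\gamma$. By Azuma's inequality, this happens for at most $(C+1)\gamma L$ indices $l$, except with probability $\exp(-\gamma^2L/2)$. Exposing the tones in reverse order handles the second sum. Hence, except with probability $2M\exp(-\gamma^2L/2)$,

$$
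\#\{l:\Pi(\omega_l-\zeta)=0\}\le C\gamma L\quad\text{for all }\zeta\in\Xi. \tag{10}
$$

Now fix $t$ and $j$, and put $Y_l=\mathbb E[(f_1f_2)(\hat n_l)e(n_l\cdot(t-t_j))\mid r]$. These variables are independent and identically distributed, and $|Y_l|\le C\psi(t-t_j)$ by Lemma 4. We have

$$
\mathbb E[G(t,t_j)\mid r]=\frac1L\sum_lY_l\,\Gamma(\omega_l-t,\omega_l-t_j).
$$

If $\Pi$ is replaced by $1$, Parseval's identity turns the factor $\Gamma$ into the second factor of (5). The first factor of (5) is $\mathbb EY_l$. In particular,

$$
|G^0(t,t_j)|\le C(\phi\psi)(t-t_j). \tag{11}
$$

By Hoeffding's inequality, the unmasked average is within $C\gamma(\phi\psi)(t-t_j)$ of $G^0(t,t_j)$, except with probability $4\exp(-c\gamma^2L)$.

To restore the mask, use (9) with $1-\Pi$ and substitute $\xi=\omega_l-\zeta$. By (10), the change is at most

$$
C(\phi\psi)(t-t_j)\sum_{\zeta\in\Xi}\phi(\zeta-t_j)\,\frac{\#\{l:\Pi(\omega_l-\zeta)=0\}}L\le C\gamma(\phi\psi)(t-t_j).
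$$

The total failure probability is at most $CN^2\exp(-c\gamma^2L)$. This is at most $\varepsilon/2$ when $C_0$ is large. ∎

### Proof of Lemma 2

In each kernel $G-G^0$, replace the part $\mathbb E[G\mid r]-G^0$ by zero outside the event of Lemma 1. This changes nothing on that event. Every error kernel is now of the form

$$
B\qquad\text{or}\qquad B+\frac1L\sum_{l,l'}\big(X_{ll'}-\mathbb E[X_{ll'}\mid r]\big),
$$

where $B$ is determined by $r$. Moreover, $|B|\le\bar B$ for a deterministic kernel with $\sum_j\bar B(t,t_j)\le C\gamma$ for all $t\in\mathcal N$. For $G-G^0$ this follows from Lemmas 1 and 5(iii). The other error kernels vanish on the grid. In the continuum they have row sums at most $C/\Delta=C\gamma$ by Lemmas 4 and 5(iv).

Fix $Z=(H_1\cdots H_Jv)(t)$. We claim that

$$
\mathbb E|Z|^{m/J}\le(C\gamma)^m\quad\text{if $2J$ divides $m$ and }m\nu\le\gamma^2. \tag{12}
$$

*Step 1: expansion.* Write $|Z|^{m/J}$ as a product of $m/J$ copies of $Z$ or $\bar Z$. Each copy is a sum over walks of $J$ steps that start at $t$ and then move among the targets. Number all $m$ steps consecutively, one walk after another. Step $i$ goes from a point $\tau_i$, determined by the earlier steps, to a target $t_{j_i}$.

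At each step choose either the kernel $B$, which makes the step *free*, or one centered term with labels $(l,l')$. In the second case draw an edge between $l$ and $l'$. This defines a multigraph on the labels that are used. A loop contributes two to the degree.

Condition on $r$. By symmetry of the $c_l$, a term has mean zero unless all degrees are even. It also has mean zero if some component consists of a single loop, because that factor is centered and independent of the others. Discard all these terms.

In the remaining terms, call the last edge of each component *closing*. Every edge of an even graph lies on a cycle. Since single loops have been excluded, the labels of a closing edge have occurred earlier and already lie in one component.

*Step 2: averaging with $r$ fixed.* Split each loop factor into $X_{ll}$ and $-\mathbb E[X_{ll}\mid r]$, and regard this binary choice as part of the step. In the second case, represent the conditional mean by a new copy of $n_l$, independent of all other variables given $r$.

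After the factors $B$, $\Gamma$, $1/L$, $c_l$ and $v_j$ are taken out, the conditional mean factors over the variables $n_l$ and their copies. Each factor has modulus at most one.

Consider a closing step $i$ and the variable that carries its weight $f_2$. This variable occurs in no later step. Its factor has the form

$$
\mathbb E\big[F(\hat n)\,e(\pm n\cdot(\theta_i-t_{j_i}))\mid r\big],
$$

where $F$ is a product of weights that includes $f_2$. The point $\theta_i\in\mathcal X$ is determined by the earlier steps and by the labels and loop choice of step $i$. It does not depend on $j_i$.

Lemma 4 bounds this factor by $C^k\psi(\theta_i-t_{j_i})$, where $k$ is the number of weights in $F$. Different closing steps use different variables, so these numbers $k$ sum to at most $2m$.

*Step 3: weights that depend only on the past.* Call a label *old* at step $i$ if it occurred in an earlier step. Classify each step that is neither free nor closing, using the graph of the earlier steps:

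- *opening*, if it has no old label;
- *growing*, if it has one old and one new label;
- *merging*, if its labels are old and lie in different components;
- *internal*, if its labels are old and lie in one component $\mathcal C$.

For an internal step, put $\Pi_{\mathcal C}(\xi)=\mathbf 1\{\sum_{l\in\mathcal C}\rho(\omega_l-\xi)\le D\}$. Since $\rho\ge0$, we have $\Pi\le\Pi_{\mathcal C}$. Give step $i$, with labels $(l,l')$ and $j=j_i$, the weight

$$
W_i=\begin{cases}
\bar B(\tau_i,t_j)&\text{if free},\\[2pt]
L^{-1}\sum_\xi\Pi_{\mathcal C}(\xi)\,\phi(\omega_l-\tau_i-\xi)\,\phi(\omega_{l'}-t_j-\xi)&\text{if internal},\\[2pt]
L^{-1}\phi(\omega_{l'}-\omega_l+\tau_i-t_j)\,\psi(\theta_i-t_j)&\text{if closing},\\[2pt]
L^{-1}\phi(\omega_{l'}-\omega_l+\tau_i-t_j)&\text{otherwise}.
\end{cases}
$$

By Step 2 and (9),

$$
\mathbb E|Z|^{m/J}\le C^m\sum\mathbb E[W_1\cdots W_m], \tag{13}
$$

where the sum is over all surviving sequences of choices.

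*Step 4: summing one step.* Fix the choices before step $i$. The product $W_1\cdots W_{i-1}$ does not involve unused labels. It is also unchanged when one element of $\Omega$ is added to every $\omega_l$ in a component of the current graph. For internal weights, this follows by translating $\xi$. Such a shift preserves the joint law of the $\omega_l$.

Regard unused labels as singleton components. If $l$ and $l'$ lie in different components, average over shifts of the component of $l'$. Lemma 5(ii) gives

$$
\mathbb E\Big[W_1\cdots W_{i-1}\sum_j\phi(\omega_{l'}-\omega_l+\tau_i-t_j)\Big]\le C\nu\,\mathbb E[W_1\cdots W_{i-1}]. \tag{14}
$$

There are at most $2m$ old labels. Summing $\mathbb E[W_1\cdots W_i]$ over all choices of a given type at step $i$ therefore gives at most $\mathbb E[W_1\cdots W_{i-1}]$ times the following cost.

- **Free: $C\gamma$.** This is the row sum of $\bar B$.
- **Opening: $C\nu L$.** Use (14) for the at most $L^2$ pairs with $l\ne l'$. The loops contribute at most $2\rho(\tau_i)\le C\nu L$.
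- **Growing: $Cm\nu$.** Use (14) for at most $4mL$ pairs.
- **Merging: $Cm^2\nu/L$.** Use (14) for at most $4m^2$ pairs.
- **Internal: $Cm\nu/\gamma$.** For each old $l$, summing over $l'\in\mathcal C$, the loop choice and $j$ gives at most
$$
\frac2L\sum_\xi\phi(\omega_l-\tau_i-\xi)\,\Pi_{\mathcal C}(\xi)\sum_{l'\in\mathcal C}\rho(\omega_{l'}-\xi)\le\frac{CD}L.
$$
- **Closing: $Cm/L$.** The edge must make every degree in its component even, so $l$ determines $l'$. The sum over $j$ is at most $C/L$ by Lemma 5(iii).

*Step 5: combining the costs.* Fix the sequence of types, and sum in (13) from the last step to the first. The result is at most the product of the costs.

An opening step creates a component, a merging step removes one, and each final component has exactly one closing step. Hence the opening steps can be matched one-to-one with the merging and closing steps. A matched pair costs at most $C(m\nu)^2$ or $Cm\nu$, and both are at most $C\gamma^2$. Every other step costs at most $C\gamma$. There are at most $6^m$ sequences of types, which proves (12).

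*Step 6: products of all lengths.* Add the standard basis vectors to $\mathcal V$, and let $J_0=\lceil\ell\rceil$. For $J\le J_0$ take $m=2J\lceil J_0/J\rceil$, so that $2J_0\le m\le4J_0$. Then $m\nu\le\gamma^2$ for large $C_0$. For $C'\ge C$, Markov's inequality gives

$$
\mathbb P\big(|Z|>(C'\gamma)^J\big)\le(C/C')^{2J_0}.
$$

There are at most $C^{J_0}N^2$ choices of $J$, the kernels, $v$ and $t$. Since $N/\varepsilon\le\exp(J_0)$, a large universal $C'$ makes the total failure probability at most $\varepsilon/2$.

On the remaining event, the bound for basis vectors shows that every product of $J_0$ error kernels has absolute row sums at most $K(C'\gamma)^{J_0}\le(3C'\gamma)^{J_0}$. Split a longer product into blocks of length $J_0$, with one shorter block acting first on $v$. This gives the bound $(3C'\gamma)^J$ for every $J$. Intersecting with the event of Lemma 1 completes the proof. ∎

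### Proof of Lemma 3

*Grid.* Here $G^0(t,t')=\beta\mathbf 1\{t=t'\}$ with $c\le\beta\le1$. Put $H=G-G^0$. For small $\gamma$, Lemma 2 shows that the series

$$
\alpha=\beta^{-1}\sum_{J\ge0}(-H/\beta)^Jv
$$

converges on $S$, that $\|\alpha\|_\infty\le C$, and that $|H\alpha|\le C\gamma$ on $\mathcal X$.

Take $\mathbf b=\mathbf Q\sum_j\alpha_j\mathbf A(t_j)$, so that $q=G\alpha$. Then $q=v$ on $S$ and $|q|\le1/2$ off $S$, which gives (6). Since $\mathbf Q^2\preceq\mathbf Q$, we have $\|\mathbf b\|_2^2\le\sum_j\bar\alpha_jq(t_j)\le CK$.

*Continuum.* Let $\partial_0$ be the identity. For $a\ge1$, let $\partial_a$ be differentiation in coordinate $a$ of the first argument, divided by $2\pi\mathrm iN_a$. For $0\le a\le d$, let $G_a$ be the kernel of the triple $(1,1,u_a\chi)$, and write $G_a^0(t,t')=T_a(t-t')$. Since $\chi_0$ is even and $N_a\ge8$,

$$
\partial_aT_{a'}(0)=\beta_a\mathbf 1\{a=a'\},\qquad c\le\beta_a\le1.
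$$

By Lemma 4, each $T_a$ and its normalized derivatives of order at most two are bounded by $C\prod_{a'}(1+N_{a'}|u_{a'}|)^{-2}$. The function $T=T_0/\beta_0$ satisfies

$$
|T(u)|\le1-c\min\{1,\|u\|_N^2\},\qquad|T(u)-1|\le C\|u\|_N^2. \tag{15}
$$

The second bound is Taylor's theorem. For the first, note that $T$ is a product of characteristic functions. For each coordinate $a$, one of the underlying distributions dominates a constant multiple of the uniform distribution on the integers $|n|\le N_a/8$. Lemma 6(ii) then applies.

We seek $\alpha_0,\dots,\alpha_d\in\mathbb C^K$ and set

$$
\mathbf b=\mathbf Q\sum_{a,j}\alpha_{a,j}\mathbf A_{u_a\chi,1}(t_j),\qquad\text{so that}\quad q=\sum_aG_a\alpha_a.
$$

We require $q(t_j)=v_j$ and $\nabla q(t_j)=0$. For $a\ge1$, the kernel $\partial_aG_{a'}$ is the kernel of $(u_a,1,u_{a'}\chi)$ plus $g_a^{-1}$ times the kernel of $(1,u_a,u_{a'}\chi)$. The requirements therefore read

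$$
\beta_a\alpha_a+\sum_{a'}P_{aa'}\alpha_{a'}=v\,\mathbf 1\{a=0\},\qquad0\le a\le d,
$$

where each $P_{aa'}$ is a combination of at most four error kernels with coefficients in $[0,1]$.

Solve this system by its Neumann series. The $J$th term is a combination of products of $J$ error kernels applied to $v$, with coefficients of total modulus at most $C^{J+1}$. For small $\gamma$, Lemma 2 gives convergence and

$$
\big\|\alpha_a-\beta_0^{-1}v\,\mathbf 1\{a=0\}\big\|_\infty\le C\gamma,\qquad
\max_{t\in\mathcal N}|((G-G^0)\alpha_a)(t)|\le C\gamma \tag{16}
$$

for every admissible triple. The function $(G-G^0)\alpha_a$ is a trigonometric polynomial of degree at most $N_{a'}$ in coordinate $a'$. By Lemma 6(i), it and its normalized derivatives of order at most two are bounded by $C\gamma$ on all of $\mathbb T^d$.

Let $t_j$ be a target nearest to $t$, and put $f(t)=q(t)-v_jT(t-t_j)$. This function is the sum of three parts:

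- the coefficient errors in (16), multiplied by $T_a(t-t_j)$;
- the ideal kernels of the other targets, all of which are at distance at least $\Delta/2$ from $t$;
- the terms $(G_a-G_a^0)\alpha_a$.

By (16) and Lemma 5(iv), each part and its normalized derivatives of order at most two are bounded by $C\gamma$ at $t$.

Since $f$ and its gradient vanish at $t_j$, Taylor's theorem gives $|f|\le C\gamma\mu$ on $U_j$. The same bound holds at the other points nearest to $t_j$, because $\mu\ge1/9$ there. Together with (15), this proves (6) for small $\gamma$.

Finally, $\mathbf Q^2\preceq\mathbf Q$ bounds $\|\mathbf b\|_2^2$ by a sum of $(d+1)^2$ expressions $\sum_j\bar\alpha_{a,j}(G\alpha_{a'})(t_j)$, where $G$ belongs to the triple $(u_a\chi,1,u_{a'}\chi)$. Each has modulus at most $CK$ by (11), Lemma 5(iii) and (16). ∎

### Proof of Theorem 1

Let $\mathcal V$ consist of $(x_j/|x_j|)_j$ and the $K$ Fourier vectors $(e(ij/K))_j$, $1\le i\le K$. Work on the event of Lemma 2. Each certificate from Lemma 3 satisfies

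$$
\Big|\int\bar q\,d(z-x)\Big|=|\mathbf b^*\mathbf A(z-x)|\le C\sqrt K\,\|\mathbf A(z-x)\|_2.
$$

For the first vector, (6) gives $\int\bar q\,dx=\|x\|_1$ and $|\int\bar q\,dz|\le\|z\|_1-cR(z)$. Hence

$$
cR(z)\le\|z\|_1-\|x\|_1+C\sqrt K\,\|\mathbf A(z-x)\|_2. \tag{17}
$$

For a Fourier vector $v$, the second bound in (6) gives

$$
\Big|\sum_j\bar v_j\big(z(U_j)-x_j\big)\Big|\le C\sqrt K\,\|\mathbf A(z-x)\|_2+CR(z).
$$

By Parseval's identity, the mean square of the left side over the Fourier vectors is $\sum_j|z(U_j)-x_j|^2$. Combining this with (17) proves (7). Statement (a) follows at once.

For (b), apply (7) to $z=\hat x-x_c$. Since $x+x_c$ is feasible, $\|z\|_1\le\|x\|_1+2\|x_c\|_1$ and $\|\mathbf A(z-x)\|_2\le2\eta$. Also $\mathcal E(\hat x)\le\mathcal E(z)+2\|x_c\|_1$.

For (c), let $\mathbf P$ be the orthogonal projection onto the span of the vectors $\mathbf A(t_j)$ and their first derivatives. Its rank is at most $3K$. Put $f(t)=\mathbf A(t)^*(\mathbf I-\mathbf P)\mathbf w$. Gaussian tail bounds and Lemma 6(i) give, with probability at least $1-\varepsilon$,

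$$
\|\mathbf P\mathbf w\|_2\le C\sigma\sqrt{K\ell},\qquad\|f\|_\infty\le C\bar a\sigma\sqrt\ell.
$$

The polynomial $f$ and its gradient vanish on $S$, so Lemma 6(i) gives $|f|\le C\|f\|_\infty\mu$. Put $\mathbf u=\mathbf A(\hat x-x)$. Comparing the values of (3) at $\hat x$ and $x$ yields

$$
\tfrac12\|\mathbf u\|_2^2+\lambda(\|\hat x\|_1-\|x\|_1)\le|\mathbf w^*\mathbf u|\le C\sigma\sqrt{K\ell}\,\|\mathbf u\|_2+C\bar a\sigma\sqrt\ell\,R(\hat x).
$$

Insert (7) and use the lower bound on $\lambda$. We obtain

$$
\tfrac12\|\mathbf u\|_2^2+\tfrac12c_*\lambda\,\mathcal E(\hat x)\le C\lambda\sqrt K\,\|\mathbf u\|_2,
$$

which gives both bounds. ∎

### Proof of Theorem 2

In each coarse cell mark the $Q=\lfloor g/\Delta\rfloor\ge g/(2\Delta)$ grid points at offsets $0,\Delta,\dots,(Q-1)\Delta$. All marked points are $\Delta$-separated. They provide

- at least $\binom MKQ^K\ge(N/(2\Delta K))^K$ supports of size $K$ and crowding one;
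- at least $\binom Qs\ge(g/(2\Delta s))^s$ supports of size $s$ in the first cell.

For the second family we may assume $g>2\Delta s$, since otherwise the bounds on $L$ are trivial.

*(a)* Fix a waveform. Call a support $S$ *stable* if $x=\sum_{t\in S}\delta_t$ satisfies (8). Then $x$ minimizes $\|z_S\|_1+(1-c_0)\|z_{S^c}\|_1$ subject to $\mathbf Az=\mathbf Ax$. The optimality condition gives a function $q_S(t)=\mathbf A(t)^*\mathbf b$ with $q_S=1$ on $S$ and $|q_S|\le1-c_0$ on the rest of the grid.

These functions lie in the unit ball of the supremum norm on the grid, in a space of dimension at most $M$. Distinct supports give functions at distance at least $c_0$. By Lemma 6(iii), there are at most $\exp(C'M)$ stable supports. Here and below $C'$ depends only on $c_0$.

Next let $q_1,\dots,q_P$ belong to the stable supports contained in the first cell. We show that $P\le\exp(C'L)$. Let $h$ be a large integer depending on $c_0$. If $M<h$, the previous bound suffices. Otherwise put $J=\lfloor M/h\rfloor$, and let

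$$
F(t)=\Big(\frac{\sin\pi M(t-t_0)}{M\sin\pi(t-t_0)}\Big)^2,\qquad t_0=\frac1{2M}.
$$

This polynomial has degree less than $M$. It is at least $2/5$ on the first cell, and it is at most $\min\{1,(2M|t-t_0|)^{-2}\}$. For each word $\iota\in\{1,\dots,P\}^J$, define on the grid

$$
f_\iota(t)=\sum_{i=0}^{J-1}(Fq_{\iota_i})(t-ih/M).
$$

These functions are bounded by $C$. Translation does not change a spectrum, so they all lie in the span of at most $3LM$ exponentials.

If two words differ in position $i$, their functions differ at some point of the corresponding translated cell by at least $2c_0/5-C/h^2\ge c_0/4$. Lemma 6(iii) gives $P^J\le(C/c_0)^{6LM}$. Since $J\ge M/(2h)$, it follows that $P\le\exp(C'L)$.

By hypothesis, the expected number of stable supports in each of the two marked families is at least half its size. Taking logarithms proves (a).

*(b)* Choose $S$ uniformly from the second family and give its targets independent random signs. Condition on the waveform. The covariance of $\mathbf Ax$ is $\boldsymbol\Sigma=\mathbb E\sum_{t\in S}\mathbf A(t)\mathbf A(t)^*$.

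Let $\mathcal W_i$ be the span of the vectors $(k^be(\omega_lk))_k$ with $0\le b<i$ and $1\le l\le L$. Its dimension is at most $iL$. In the first cell $|2\pi kt|\le\pi$. Taylor expansion of the factor $e(-kt)$ in (1) therefore gives

$$
\operatorname{dist}(\mathbf A(t),\mathcal W_i)\le\|\mathbf A(t)\|_2\,\pi^i/i!.
$$

Thus the eigenvalues of $\boldsymbol\Sigma/\sigma^2$ after the $iL$ largest sum to at most $s\,\mathrm{SNR}\,(\pi^i/i!)^2$. Group the eigenvalues in blocks of $L$ and use concavity of the logarithm. The Gaussian channel bound gives

$$
I(S;\mathbf y)\le\log\det\Big(\mathbf I+\frac{\boldsymbol\Sigma}{\sigma^2}\Big)
\le L\sum_{i\ge0}\log\Big(1+\frac{s\,\mathrm{SNR}}L\Big(\frac{\pi^i}{i!}\Big)^2\Big)
\le CL\log^2\Big(2+\frac{s\,\mathrm{SNR}}L\Big).
$$

The last step uses $(\pi^i/i!)^2\le C2^{-i}$. By Fano's inequality, the average of the left side over waveforms is at least $\frac12\log\binom Qs-\log2$. This proves (b). ∎

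### Proof of Theorem 3

For grid points $\tau,\tau'$, define

$$
x_{\tau,\tau'}=\sum_{l'}c_{l'}e(-n_{l'}\tau')\,\delta_{\tau-\omega_{l'}}.
$$

This scene has at most $L$ targets, all in $\tau+M^{-1}\mathbb Z$. By (1),

$$
(\mathbf Ax_{\tau,\tau'})_k=\frac{e(-k\tau)}{\sqrt{ML}}\sum_{l,l'}c_lc_{l'}\,e(-n_l\tau-n_{l'}\tau')\,e\Big(\frac{pn_ln_{l'}}M\Big)\,e\big(k(\omega_l+\omega_{l'})\big).
$$

Exchanging $l$ and $l'$ shows that the double sum is symmetric in $\tau$ and $\tau'$.

Orthogonality of the distinct vectors $(e(\omega_lk))_k$ gives $\|x_{\tau,\tau'}\|_2=\sqrt L\,\|\mathbf A(\tau')\|_2$. Choose $\tau'$ with $\mathbf A(\tau')\ne0$ and put $\tau=\tau'+h/N$. Take $x=x_{\tau,\tau'}$ and $x'=x_{\tau',\tau}$. Their supports are at least $h$ bins apart, and

$$
(\mathbf Ax')_k=e(kh/N)\,(\mathbf Ax)_k.
$$

Since $|k|\le M/2$, the first assertion follows.

Now take $h=1$ and suppose that $\delta=\delta_{2L}<1$. Using $\|\mathbf Ax\|_2=\|\mathbf Ax'\|_2$, we get

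$$
(1-\delta)\big(\|x\|_2^2+\|x'\|_2^2\big)\le\frac{\pi^2}{g^2}\|\mathbf Ax\|_2^2\le\frac{\pi^2}{g^2}\cdot\frac{1+\delta}2\big(\|x\|_2^2+\|x'\|_2^2\big).
$$

Hence $1-\delta\le\pi^2/g^2$. ∎

## VI. Conclusion

The two resources of a multifrequency chirp radar answer to different features of the scene. The number of samples is set by the total number of targets, and the number of tones is set by the most crowded coarse cell. One logarithmic factor suffices for each, without a random model of the scene and without a grid.

It remains open to find the sharp logarithms when $N/(Ms)$ is small, and to prove exact support recovery for arbitrary scenes at amplitudes of order $\sigma\sqrt{\log N}$ under (4).

## Appendix: Some Useful Lemmas

**Lemma 4.** *Let $F\in C^b(\mathbb R)$ vanish outside $(-1/4,1/4)$. For every integer $P\ge1$, $y\in\mathbb R$ and $\theta\in\mathbb T$,*

$$
\Big|\frac1P\sum_{i\in\mathbb Z}F(y+i/P)\,e(i\theta)\Big|\le C_b\|F\|_{C^b}\,(1+P|\theta|)^{-b}.
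$$

*Moreover, if $F$ is a product of $k$ admissible weights, at least one of them of type $f_2$, then for $\theta\in\mathcal X$,*

$$
\big|\mathbb E[F(\hat n_l)e(n_l\cdot\theta)\mid r]\big|\le C^k\psi(\theta).
$$

*Proof.* The normalized sum is at most $C\|F\|_\infty$. Multiplying it by $(1-e(\theta))^b$ replaces the coefficients by their $b$th differences. At most $C_bP$ of these are nonzero, and each is at most $P^{-b}\|F^{(b)}\|_\infty$. Since $|1-e(\theta)|\ge4|\theta|$, the first bound follows.

Given $r$, the coordinates $n_{l,a}$ are independent and uniform on progressions of step $M_a$ and length $g_a$. In the continuum, $F$ is a product of one-variable functions that vanish outside $(-1/4,1/4)$ and have $C^2$ norm at most $C^k$. Apply the first bound in each coordinate with $P=g_a$, $b=2$ and frequency $M_a\theta_a$.

On the grid, $F=1$. The conditional mean vanishes unless every $M_a\theta_a$ is an integer, and in that case $\psi(\theta)=1$. ∎

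**Lemma 5.** *For all $u,u'\in\mathbb T^d$ and $\omega$ uniform on $\Omega$:*

*(i) $\phi(u)\phi(u')\le\phi(u-u')$ and $\sum_{\xi\in\Xi}\phi(u-\xi)\le C$.*

*(ii) $\rho(u)\le Cs$ and $\mathbb E\rho(u\pm\omega)\le C\kappa/M_1$.*

*(iii) $\sum_j\phi(u-t_j)\psi(u'-t_j)\le C$.*

*(iv) The sum of $\prod_a(1+N_a|(u-t_j)_a|)^{-2}$ over the targets with $\|u-t_j\|_N\ge\Delta/2$ is at most $C/\Delta$.*

*Proof.* The first inequality follows from $1+y+y'\le(1+y)(1+y')$ for $y,y'\ge0$. The suprema of $\phi(u-\cdot)$ over the coarse cells sum to at most $C$. This gives the rest of (i) and the first bound in (ii).

Averaging the first factor of $\phi$ over $\Omega$ gives at most $C/M_1$. For $d=1$, sum over the $K$ targets. For $d=2$, sum the second factor beam by beam, which gives at most $C\kappa$. This proves (ii).

Divide each coarse cell into half-open boxes with sides $1/N_a$. Each box contains at most one target. Within one cell, the suprema of $\psi(u'-\cdot)$ over the boxes sum to at most $C$. Summing over the cells proves (iii). The same boxes bound the sum in (iv) by a constant times the tail of $\sum_{i\in\mathbb Z^d}\prod_a(1+|i_a|)^{-2}$ over $\|i\|_\infty\ge\Delta/2-1$. This tail is at most $C/\Delta$. ∎

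**Lemma 6.** *The following standard facts hold.*

*(i) Let $f$ be a trigonometric polynomial on $\mathbb T^d$, $d\le2$, of degree at most $N_a$ in coordinate $a$. Its derivative in that coordinate is bounded by $2\pi N_a\|f\|_\infty$. Also, $\|f\|_\infty$ is at most twice the maximum of $|f|$ on the grid with spacings $1/(20N_a)$.*

*(ii) For $P\ge2$ and $u\in\mathbb T$, $\big|P^{-1}\sum_{n=1}^Pe(nu)\big|\le1-c\min\{1,P^2|u|^2\}$.*

*(iii) In a complex normed space of dimension $n$, a ball of radius $b$ contains at most $(1+2b/a)^{2n}$ points with pairwise distances at least $a$.*

*Proof.* The first claim in (i) is Bernstein's inequality [20]. The second follows by moving from a maximum point to the nearest grid point.

In (ii), the modulus is at most $1/(2P|u|)$, which settles the case $P|u|\ge1$. Otherwise, one minus its square equals $2P^{-2}\sum_{n,n'}\sin^2(\pi(n-n')u)$. The terms with $|n-n'|\le P/2$ contribute at least $cP^2|u|^2$.

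For (iii), compare the volumes of disjoint balls of radius $a/2$ with that of a ball of radius $b+a/2$. ∎
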